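# How many moments does a hierarchical model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based methods fit a hierarchical model from a few sums over its groups, which makes them fast and easy to distribute. To be efficient, they visit the groups a second time, with weights estimated at the first visit. We ask how many sums, chosen before the responses are seen, would make the second visit unnecessary. Take a normal hierarchical linear model with $q\ge2$ correlated random effects and groups of size at most $n$, and put $\gamma_q=\max\{(q-1)/2,\,q-2\}$. Up to logarithmic factors, $n^{\gamma_q}$ sums reproduce the whole likelihood. The exponent cannot be lowered, even with arbitrary nonlinear moments, if the fraction of Fisher information lost is to be at most $n^{-3/2}$. Retaining any fixed fraction of the information already requires order $n^{(q-1)/2}$ sums. The cost comes from large groups with nearly rank-degenerate predictor matrices; without such groups, a power of $\log n$ suffices.

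## 1. Introduction

A hierarchical model describes many groups whose regression coefficients vary around a common mean. The weight that a group should receive depends on its own predictors and on the unknown covariance matrix $\Sigma$ of the random effects. Likelihood methods therefore return to every group whenever they try a new value of $\Sigma$.

Building on Cochran (1937) and Swamy (1970), Perry (2015) avoids this iteration by matching weighted moments of group-specific estimates. His method allows rank-degenerate predictor matrices, and it uses the groups only through sums. He looks for good weights that do not involve $\Sigma$ by a minimax heuristic. His efficiency result, however, concerns a two-step estimator, which computes the sums again after $\Sigma$ has been estimated.

A second visit may be impossible, for instance when records are discarded or only totals over groups are released. The lossless one-shot algorithms of Luo et al. (2022) and Hanada et al. (2026) retain a summary for each group, so their storage grows with the number of groups. Gao and Owen (2017) and Hoshino (2026) obtain consistent estimators from sums in related models, without aiming at full efficiency. Huggins et al. (2017) construct approximately sufficient sums for generalized linear models without random effects. We have found no study of how many sums a hierarchical model requires.

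In this report we bound that number, allowing a fraction $\varepsilon$ of the Fisher information to be lost. With one random effect, the problem for weighted means reduces to separated approximation of the kernel $1/(x+y)$, which Moussa (2019) solved. Our contribution is the matrix case, where the answer changes from logarithmic to polynomial in the group size. Table 1 gives the rates.

**Table 1.** Number of sums for groups of size at most $n$, up to constants and logarithmic factors

| Random effects | Sufficient | Necessary, $\varepsilon\le n^{-3/2}$ | Necessary, small fixed $\varepsilon$ |
|---|---|---|---|
| $q=2$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $q=3$ | $n$ | $n$ | $n$ |
| $q\ge4$ | $n^{q-2}$ | $n^{q-2}$ | $n^{\max\{(q-1)/2,\;q-7/2\}}$ |

Section 2 describes the model, and Section 3 states the problem and the main result. We construct the weights in Section 4 and prove the lower bounds in Section 5. Section 6 discusses what remains open. Appendices A–D prove the technical lemmas.

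## 2. Hierarchical models

There are $M$ independent groups and $N$ observations in all. Group $i$ has response vector
$$
y_i=X_i\beta+Z_iu_i+e_i,\qquad u_i\sim\mathcal N_q(0,\phi\Sigma),\quad e_i\sim\mathcal N(0,\phi I),
$$
where $\beta\in\mathbb R^p$ and $u_i$ is independent of $e_i$. Put $V_i=I+Z_i\Sigma Z_i^{\mathsf T}$. After profiling out $\phi$, the deviance is $N\log Q+L$ plus a constant, where
$$
Q(\beta,\Sigma)=\sum_i(y_i-X_i\beta)^{\mathsf T}V_i^{-1}(y_i-X_i\beta),\qquad L(\Sigma)=\sum_i\log\det V_i .
$$

**Assumption 1.** We have $0\preceq\Sigma\preceq I_q$, and $\|Z_i\|^2\le n$ for all $i$, where $n\ge2$.

Here $\|\cdot\|$ is the Euclidean or spectral norm. Any known bound on $\Sigma$ can be put in this form by rescaling the predictors. The condition on $Z_i$ holds for groups of at most $n$ observations whose predictor vectors have norm at most one. No rank condition is imposed.

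Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

## 3. Moment summaries

### 3.1. Overview

A *summary of size* $K$ is a statistic
$$
T=\sum_{i=1}^M f(X_i,Z_i,y_i)\in\mathbb R^K,
$$
where $f$ is any measurable function with finite second moments at all parameter values. The function may depend on $n$, but not on the parameters. Each step of Perry's procedure, given its weights, uses a summary whose size depends only on $p$ and $q$.

To measure efficiency we take the random coefficient model $X_i=Z_i$, with $\phi=1$ known. The score for $\beta$ in direction $b$ is $s=\sum_i s_i$, where $s_i=b^{\mathsf T}X_i^{\mathsf T}V_i^{-1}(y_i-X_i\beta)$. A summary has *loss at most* $\varepsilon$ if
$$
\min_{\theta\in\mathbb R^K}\operatorname{var}(s-\theta^{\mathsf T}T)\le\varepsilon\operatorname{var}(s)\tag{1}
$$
for all $b$ and $\beta$, and for every $\Sigma$ and finite collection of groups satisfying Assumption 1.

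With $\Gamma=\partial E(T)/\partial\beta^{\mathsf T}$, condition (1) says that
$$
\Gamma^{\mathsf T}\operatorname{cov}(T)^{+}\Gamma\succeq(1-\varepsilon)\sum_iX_i^{\mathsf T}V_i^{-1}X_i .
$$
The sum on the right is the Fisher information. The left side is the asymptotic precision of the optimally weighted moment estimator based on $T$ when $\Sigma$ is revealed after $T$ has been formed (Hansen, 1982). Let $K_q(n,\varepsilon)$ be the smallest size of a summary with loss at most $\varepsilon$.

### 3.2. Intuition from the univariate model

When $p=q=1$, group $i$ supplies an estimate $\hat\eta_i\sim\mathcal N(\beta,\Sigma+v_i)$ with $v_i\ge1/n$. Consider summaries with components $T_k=\sum_iw_k(v_i)\hat\eta_i$.

We need Theorem 1 of Moussa (2019). For disjoint compact real intervals $E$ and $F$, it states that
$$
\min_{a_k,\,b_k}\ \max_{x\in E,\,y\in F}\Big|1-(x-y)\sum_{k=1}^Ka_k(x)b_k(y)\Big|=\inf_h\frac{\sup_E|h|}{\inf_F|h|},
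$$
where $a_k,b_k$ are real functions and $h$ ranges over rational functions of degree at most $K$. The minimum is attained with $a_k(x)=1/(x-y_k)$ and $y_k\in F$. The right side, called the Zolotarev number, is a continuous function of the cross-ratio of the four endpoints. Write $\zeta_K$ for its value at cross-ratio $n+1$.

**Proposition 3.1.** *The smallest loss attainable with $K$ such weighted sums is $\zeta_K^2$. It is attained by Cochran's semi-weights $w_k(v)=1/(\Sigma_k+v)$ at suitable values $\Sigma_1,\dots,\Sigma_K$.*

*Proof.* For $w=\sum_k\theta_kw_k$,
$$
\operatorname{var}\{s_i-w(v_i)\hat\eta_i\}=\{1-(\Sigma+v_i)w(v_i)\}^2\operatorname{var}(s_i),
$$
taking $b=1$. Hence the loss is at most $\delta^2$ if, for each $\Sigma$, some $w$ approximates $1/(\Sigma+v)$ with uniform relative error $\delta$.

Conversely, suppose that the loss is at most $\delta^2$. Lemma 3.2 below gives relative error at most $\delta'$ on any finite set of values of $v$, for any $\delta'>\delta$. Since the $w_k$ span a finite-dimensional space, compactness gives relative error at most $\delta$ for all $v$.

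Finally, $\Sigma+v=(v+2)(1-\Sigma/2)(x-y)$, where $x=v/(v+2)\in[1/(2n+1),1)$ and $y=-\Sigma/(2-\Sigma)\in[-1,0]$. These intervals have cross-ratio $n+1$, and the missing endpoint is immaterial by continuity. Apply Moussa's theorem. ∎

**Lemma 3.2.** *Let a summary have loss at most $\varepsilon$, and let $\varepsilon'>\varepsilon$. Fix $b$, $\beta$, $\Sigma$ and finitely many groups with $\operatorname{var}(s_i)>0$. Then a single $\theta$ satisfies $\operatorname{var}\{s_i-\theta^{\mathsf T}f(X_i,Z_i,y_i)\}\le\varepsilon'\operatorname{var}(s_i)$ for all these groups.*

The proof is in Appendix A.

The value $\zeta_1=(\sqrt{n+1}-1)/(\sqrt{n+1}+1)$ corresponds to the classical bound for approximate weights (Tukey, 1948). Beckermann and Townsend (2017) show that $\zeta_K\le4\exp[-\pi^2K/\log\{16(n+1)\}]$. For $n=10^4$, one weighted sum guarantees less than 4% of the information, whereas five guarantee more than 99.5%.

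### 3.3. The general result

Recall that $\gamma_q=\max\{(q-1)/2,\,q-2\}$.

**Proposition 3.3 (Number of moments).** *Let $q\ge2$ and $0<\varepsilon<1$.*

*(a) $K_q(n,\varepsilon)\le Cn^{\gamma_q}\log^C(2n/\varepsilon)$.*

*(b) $K_q(n,\varepsilon)\ge c_{q,\varepsilon}\,n^{(q-1)/2}$, where $c_{q,\varepsilon}>0$ does not depend on $n$.*

*(c) There is an absolute constant $\varepsilon_0>0$ such that, for $q\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$
K_q(n,\varepsilon)\ge\frac{c\,n^{q-2}}{1+\varepsilon n^{3/2}} .
$$

Since $K_q$ is nonincreasing in $\varepsilon$, it follows that
$$
K_q(n,n^{-\alpha})=n^{\gamma_q+o(1)}\qquad\text{for every }q\ge2\text{ and fixed }\alpha\ge3/2 .
$$
For $q=2$ and $q=3$, the same rate holds at every fixed $\varepsilon$.

One might instead compute semi-weighted sums on a grid of pilot values, chosen so that every $I+n\Sigma$ is matched within a constant factor. Such a grid must resolve the projections of rank $\lfloor q/2\rfloor$ to angles of order $n^{-1/2}$. It therefore needs at least order $n^{\lfloor q^2/4\rfloor/2}$ points. Part (a) replaces this quadratic exponent by a linear one.

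## 4. Weight choices

### 4.1. Weights for arbitrary designs

Put $\ell=\log(2n/\varepsilon)$ and $\nu=q(q+1)/2$. We start from a Laplace integral, as is usual in approximating $1/x$ by exponential sums (Braess and Hackbusch, 2005). The saving comes from a classical fact: $1/\det$ is the Laplace transform of a measure on matrices of rank at most two, whatever the value of $q$ (Faraut and Korányi, 1994).

**Proposition 4.1.** *There are $K_0\le Cn^{\gamma_q}\ell^C$ symmetric matrix-valued functions $W_k(Z)$ and continuous scalar functions $\theta_k(\Sigma)$ such that, under Assumption 1,*
$$
\sum_{k=1}^{K_0}\theta_k(\Sigma)W_k(Z)=\{1+\delta(Z,\Sigma)\}(I+Z\Sigma Z^{\mathsf T})^{-1},\tag{2}
$$
*where $\delta$ is a scalar with $|\delta|\le\varepsilon$.*

*Proof.* Put $G=Z^{\mathsf T}Z$. The matrix inversion lemma gives
$$
(I+Z\Sigma Z^{\mathsf T})^{-1}=\frac{\det(I+\Sigma G)\,I-Z\operatorname{adj}(I+\Sigma G)\,\Sigma Z^{\mathsf T}}{\det(I+G\Sigma)} .
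$$
The numerator is a polynomial of degree at most $q$ in the $\nu$ entries of $\Sigma$, with symmetric matrix coefficients depending on $Z$. It therefore suffices to separate the variables in the reciprocal of the denominator, with relative error $\varepsilon$.

Set $S=(I+2G)^{-1}$ and $\Lambda=\Sigma(2I-\Sigma)^{-1}$. Then
$$
I+G\Sigma=(I+2G)(S+\Lambda)(I-\Sigma/2),
$$
with $(3n)^{-1}I\preceq S\preceq I$ and $0\preceq\Lambda\preceq I$. Only the middle factor involves both variables. For that factor,
$$
\frac1{\det(S+\Lambda)}=\pi^{-q}\int_{\mathbb R^{q\times2}}e^{-\operatorname{tr}(\Xi S)}e^{-\operatorname{tr}(\Xi\Lambda)}\,dU,\qquad\Xi=UU^{\mathsf T}.\tag{3}
$$
The left side is at least $2^{-q}$, so an absolute error of $2^{-q}\varepsilon$ is enough.

Take $t=6n\log\{2(12n)^q/\varepsilon\}$. The region $\operatorname{tr}\Xi>t$ contributes at most $e^{-t/(6n)}(6n)^q=2^{-q-1}\varepsilon$ to (3). By Lemma 4.2, stated after this proof, the remaining values of $\Xi$ are covered by at most $Ct^{\gamma_q}\log^2t$ *cells* of the form
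$$
\{\Xi:\ -(I+\Xi_0)/5\preceq\Xi-\Xi_0\preceq(I+\Xi_0)/5\},\qquad\Xi_0\succeq0 .\tag{4}
$$
Assign each $\Xi$ to the first cell that contains it.

Whenever $|z|\le x/4$, Taylor's theorem gives
$$
e^{-x}\Big|e^{-z}-\sum_{j<d}\frac{(-z)^j}{j!}\Big|\le e^{-3x/4}\frac{(x/4)^d}{d!}\le3^{-d}.\tag{5}
$$
On cell (4), use $x=\operatorname{tr}\{(I+\Xi_0)S\}$ and $z=\operatorname{tr}\{(\Xi-\Xi_0)S\}$. Then $e^{-\operatorname{tr}(\Xi S)}=e^{\operatorname{tr}S}e^{-x-z}$ is within $e^q3^{-d}$ of a polynomial in the entries of $\Xi$. This polynomial has at most $d^\nu$ monomials, and its coefficients depend only on $S$ and the cell.

Substitute these polynomials into (3). Each cell and monomial yields a function of $S$ times a continuous function of $\Lambda$. The region $\operatorname{tr}\Xi\le t$ has volume $(\pi t)^q/q!$, so the additional error is at most $(et)^q3^{-d}$. This is below $2^{-q-1}\varepsilon$ for some $d\le C\ell$. The number of terms is at most $Ct^{\gamma_q}d^\nu\log^2t\le Cn^{\gamma_q}\ell^C$. ∎

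**Lemma 4.2.** *For $t\ge2$, the positive semidefinite $q\times q$ matrices of rank at most two and trace at most $t$ can be covered by $Ct^{\gamma_q}\log^2t$ cells. Those of rank at most one can be covered by $Ct^{(q-1)/2}\log^2t$ cells.*

The proof is in Appendix B.

### 4.2. Recovering the likelihood

The first assertion of the next result holds for arbitrary $X_i$ and for every data set.

**Corollary 4.3.** *Put $F_i=[X_i\ Z_i\ y_i]$. The $K_0$ matrices $\sum_iF_i^{\mathsf T}W_k(Z_i)F_i$ determine functions $\tilde Q$ and $\tilde L$ such that*
$$
|\tilde Q-Q|\le\varepsilon Q,\qquad|\tilde L-L|\le\varepsilon L
$$
*for all $\beta$ and all $0\preceq\Sigma\preceq I$. Moreover, the sums $\sum_iX_i^{\mathsf T}W_k(Z_i)y_i$ form a summary with loss at most $\varepsilon^2$.*

*Proof.* We have
$$
L(\Sigma)=\sum_i\int_0^1\operatorname{tr}\{\Sigma Z_i^{\mathsf T}(I+\tau Z_i\Sigma Z_i^{\mathsf T})^{-1}Z_i\}\,d\tau .
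$$
In this expression and in $Q$, replace each inverse by the corresponding left side of (2). The results are functions of the stored matrices. All the original terms are nonnegative, and each is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$.

The same replacement in $s$ gives a linear combination of the stated sums, plus a constant. It differs from $s$ by $\sum_i\delta(Z_i,\Sigma)s_i$, whose variance is at most $\varepsilon^2\operatorname{var}(s)$. ∎

This proves Proposition 3.3(a). For $\varepsilon\le1/2$, the profiled deviance is recovered within $\varepsilon\{2N+Mq\log(1+n)\}$, uniformly in the parameters. Thus one visit to the groups suffices to maximize the likelihood over this parameter set to any given tolerance. The sample size affects the storage only through $\log N$.

### 4.3. Restricted designs

**Proposition 4.4.** *In Proposition 4.1, the factor $n^{\gamma_q}$ can be replaced by $n^{(q-1)/2}$ if $Z$ is restricted to have rank one. It can be replaced by $\kappa^{\nu}$ if $I+Z^{\mathsf T}Z$ is restricted to have condition number at most $\kappa$.*

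*Proof.* Cover the possible values of $2G$ by cells, instead of those of $\Xi$. On a cell, $-S_0/4\preceq S-S_0\preceq S_0/4$, where $S_0=(I+\Xi_0)^{-1}$. Apply (5) with $x=\operatorname{tr}(\Xi S_0)$ and $z=\operatorname{tr}\{\Xi(S-S_0)\}$. The approximation is now a polynomial in $S$, and the truncated integral (3) again gives at most $d^\nu$ terms for each cell.

Lemma 4.2 counts the cells in the rank-one case. In the other case, the matrices with $2^j\le\|I+2G\|<2^{j+1}$ satisfy $I+2G\succeq2^{j-1}\kappa^{-1}I$. A net of this set with spacing $2^{j-1}/(5\kappa)$ gives $C\kappa^\nu$ cells, and there are at most $C\log n$ values of $j$. ∎

## 5. Limits of moment-based estimates

### 5.1. Theoretical framework

We use groups of rank $r=1$ for Proposition 3.3(b), and of rank $r=2$ for Proposition 3.3(c). Put
$$
a=q-r,\qquad R=\lfloor\{n/(50q^3)\}^{1/2}\rfloor,\qquad J=R^{ra}.
$$
We may assume that $R$ is large, since for bounded $n$ both bounds follow from $K\ge1$.

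For each of the $J$ matrices $Y\in\{1,\dots,R\}^{r\times a}$, define
$$
Z_Y=5q\,[\,RI_r\ \ Y\,].
$$
For $A\in\mathcal A=[0,1]^{a\times r}$, $H\in\mathcal H=[-2qR,2qR]^{r\times r}$ and $0\preceq B\preceq I_r$, define
$$
\Sigma=\frac1{25q^2}\Big\{UU^{\mathsf T}+R^{-2}\operatorname{diag}(B,0)\Big\},\qquad U=\begin{pmatrix}-H/R\\A\end{pmatrix}.
$$
Assumption 1 holds, because $\|Z_Y\|^2\le25q^2R^2(1+ra)\le n$ and $\|U\|^2\le17q^2$. Group $Y$ has covariance matrix
$$
V_Y=I_r+B+DD^{\mathsf T},\qquad D=YA-H .
$$

For a function $\psi$ on $r\times r$ matrices, let $\psi_{A,H}\in\mathbb R^J$ have components $\psi(YA-H)$. The symbol $\iint$ denotes integration over $\mathcal A\times\mathcal H$. Note that $\mathcal A$ has volume one. Also, for fixed $Y$ and $A$, the range of $D$ satisfies
$$
[-qR,qR]^{r\times r}\subset YA-\mathcal H\subset[-3qR,3qR]^{r\times r}.\tag{6}
$$

Two lemmas serve both proofs. The first replaces an arbitrary nonlinear summary by one matrix of small trace. We write $\|\cdot\|_1$ for the sum of absolute values of a vector's components.

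**Lemma 5.1.** *Let a summary of size $K$ have loss at most $\varepsilon\in(0,1)$. There is a symmetric $J\times J$ matrix $P$, with $0\preceq P\preceq I$ and $\operatorname{tr}P\le K$, that has the following property. For every $0\preceq\Sigma\preceq I$, the vector $g$ with components $g_Y=(V_Y^{-1})_{11}$ satisfies*
$$
(1-\varepsilon)\|g\|_1\le2\chi^{\mathsf T}P\chi+2g^{\mathsf T}(\mathbf 1-\chi)\qquad\text{for all }\chi\in\{0,1\}^J,\tag{7}
$$
$$
|g^{\mathsf T}(I-P)\psi|\le(2\varepsilon)^{1/2}\big\{\|\psi\|_1+(\|g\|_1\,\psi^{\mathsf T}P\psi)^{1/2}\big\}\qquad\text{for all }\psi\in\mathbb R^J.\tag{8}
$$

The second shows that such a matrix captures little of the family $\psi_{A,H}$ when $K$ is much smaller than $J$.

**Lemma 5.2.** *Let $0\preceq P\preceq I$ and $\operatorname{tr}P\le K$. If $\psi\in L^2(\mathbb R^{r\times r})$ is real and has unitary Fourier transform $\hat\psi$, then*
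$$
\iint\psi_{A,H}^{\mathsf T}P\psi_{A,H}\le\int|\hat\psi(\Theta)|^2\min\{J,\,K\omega(\Theta)\}\,d\Theta,
$$
*where $\omega(\Theta)=C(1+\|\Theta\|)^{ra}|\det\Theta|^{-a}$.*

The proofs are in Appendices C and D.

### 5.2. Retaining a fixed fraction of the information

*Proof of Proposition 3.3(b).* Take $r=1$ and $B=0$, so that $g_Y=1/(1+D^2)$. Let $\chi$ be the indicator function of $[-\lambda,\lambda]$, where $\lambda=8/(1-\varepsilon)$. By (6),
$$
\iint\|g\|_1\ge\frac{\pi J}2>\frac{3J}2,\qquad\iint g^{\mathsf T}(\mathbf 1-\chi_{A,H})\le\frac{2J}\lambda=\frac{(1-\varepsilon)J}4 .
$$
Integrate (7), with the vector $\chi_{A,H}$, and apply Lemma 5.2. This gives
$$
\frac{1-\varepsilon}2\le\int|\hat\chi(\Theta)|^2\min\{1,(K/J)\,\omega(\Theta)\}\,d\Theta .
$$
Neither $\chi$ nor $\omega$ depends on $n$. By dominated convergence, the right side tends to zero as $K/J\to0$. Hence $K/J$ is bounded below by a positive number depending only on $q$ and $\varepsilon$. Since $J=R^{q-1}$, the result follows. ∎

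The proof of (7) uses only the data set with one group for each $Y$. Part (b) therefore holds even if $f$ is chosen with knowledge of all the predictor matrices, as happens when predictors are standardized. Replicating that data set multiplies both sides of (1) by the same number, so additional groups do not help.

### 5.3. Retaining nearly all of the information

*Proof of Proposition 3.3(c).* Take $r=2$. Write $V=I+B+DD^{\mathsf T}$ and $g(B,D)=(V^{-1})_{11}$. This function need not be small when $D$ is large and singular. We first find a signed average over $B$ that is concentrated near $D=0$.

Consider the Cayley operator (see Faraut and Korányi, 1994)
$$
\Box=\frac{\partial^2}{\partial B_{11}\partial B_{22}}-\frac14\frac{\partial^2}{\partial B_{12}^2}.
$$
Direct differentiation gives
$$
\Box\log\det V=\tfrac12(\det V)^{-1},\qquad\Box(\det V)^{-1}=\tfrac12(\det V)^{-2}.
$$
Since $g=\partial\log\det V/\partial B_{11}$, it follows that $\Box^2g=-\tfrac12g\,(\det V)^{-2}$.

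Fix a smooth probability density $\varphi$ with compact support in $\{0\prec B\prec I\}$. Integration by parts gives
$$
h(D):=\int g(B,D)\,\Box^2\varphi(B)\,dB=-\frac12\int\frac{g(B,D)}{(\det V)^2}\,\varphi(B)\,dB .
$$
Now $0<g\le1$ and $\det V\ge1+\|D\|_{\mathrm F}^2$, so $h$ is a nonzero element of $L^2(\mathbb R^{2\times2})$.

The invertible matrices form an open set of full measure. Hence the real Schwartz functions whose Fourier transforms have compact support in that set are dense in real $L^2$. Choose one, $\psi$, with $\int h\psi=1$. The functions $\varphi$, $h$ and $\psi$ depend on none of $n$, $q$ and $\varepsilon$.

Put $g^0(D)=g(0,D)$, so that $g^0(D)\ge g(B,D)$. Apply (8) to $\psi_{A,H}$ and integrate against $|\Box^2\varphi(B)|$. With $C_\varphi=\int|\Box^2\varphi|$, we obtain
$$
|h_{A,H}^{\mathsf T}(I-P)\psi_{A,H}|\le C_\varphi(2\varepsilon)^{1/2}\big\{\|\psi_{A,H}\|_1+(\|g^0_{A,H}\|_1\,\psi_{A,H}^{\mathsf T}P\psi_{A,H})^{1/2}\big\}.\tag{9}
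$$

We bound the integrals of the terms in (9). Since $h\psi$ is integrable, (6) shows that for large $R$,
$$
\iint h_{A,H}^{\mathsf T}\psi_{A,H}\ge\frac J2,\qquad\iint\|\psi_{A,H}\|_1\le J\int|\psi|,\qquad\iint\|h_{A,H}\|^2\le CJ .
$$
The function $\omega$ is bounded on the support of $\hat\psi$, so Lemma 5.2 gives
$$
\iint\|P\psi_{A,H}\|^2\le\iint\psi_{A,H}^{\mathsf T}P\psi_{A,H}\le CK .
$$

It remains to bound $g^0$. Let $x_1,x_2\in\mathbb R^2$ be the rows of $D$, and let $x_\perp$ be the coordinate of $x_1$ orthogonal to $x_2$. Then
$$
\frac1{g^0(D)}=1+\|x_1\|^2-\frac{(x_1^{\mathsf T}x_2)^2}{1+\|x_2\|^2}\ge1+x_\perp^2 .
$$
The integral of $g^0$ over $x_\perp$ is at most $\pi$, and each of the other three coordinates has range at most $CR$. Thus $\iint\|g^0_{A,H}\|_1\le CJR^3$.

Integrating (9) and using the Cauchy–Schwarz inequality now gives
$$
\frac J2\le C_\varphi(2\varepsilon)^{1/2}J\int|\psi|+C(JK)^{1/2}\{1+(\varepsilon R^3)^{1/2}\}.
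$$
Choose $\varepsilon_0$ so that the first term on the right is at most $J/4$. Then $K\ge cJ/(1+\varepsilon R^3)$. Since $J=R^{2(q-2)}$, the result follows. ∎

## 6. Discussion

With two visits to the groups, Perry's estimator is asymptotically efficient under his regularity conditions, using a number of sums that depends only on $p$ and $q$. With one visit and $q\ge2$, a bounded number of sums retains a vanishing fraction of the information in the worst case as $n$ grows. His result assumes $\Sigma\succ0$. Our lower bounds persist under that restriction, because $P$ does not depend on $\Sigma$ and both (7) and (8) are continuous in $\Sigma$.

Proposition 4.4 locates the difficulty. Well-conditioned groups need only a power of $\log n$, groups of rank one have exponent exactly $(q-1)/2$, and at high accuracy groups of rank two are already as hard as any.

One gap remains. For $q\ge4$ and small fixed $\varepsilon$, we have shown only that the exponent lies between $\max\{(q-1)/2,\,q-7/2\}$ and $q-2$. We do not know its exact value.

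The lower bounds concern moment estimators in the sense of (1). They do not cover schemes that pack several statistics into the digits of one real number. Nor do they cover schemes that update the weights while the data are being read. The constants in the upper bound grow quickly with $q$, and we do not propose the construction of Section 4 as a practical algorithm for large $q$.

## Appendix A. Proof of Lemma 3.2

Write $f_i=f(X_i,Z_i,y_i)$. The functions
$$
x_i(\theta)=\operatorname{var}(s_i-\theta^{\mathsf T}f_i)-\varepsilon'\operatorname{var}(s_i)
$$
are convex. Suppose that no $\theta$ makes all of them negative. The separating hyperplane theorem then gives numbers $\mu_i\ge0$, not all zero, with $\sum_i\mu_ix_i(\theta)\ge0$ for every $\theta$.

Form a data set with $\lceil j\mu_i\rceil$ independent copies of group $i$, and put $v=\sum_i\mu_i\operatorname{var}(s_i)>0$. The left side of (1) is at least $j\varepsilon'v$, whereas $\operatorname{var}(s)=jv+O(1)$. This contradicts (1) for large $j$. ∎

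## Appendix B. Proof of Lemma 4.2

Let $\Delta(\Xi,\Xi')$ be the least $x\ge0$ such that
$$
e^{-x}(I+\Xi)\preceq I+\Xi'\preceq e^x(I+\Xi).
$$
This is a metric. It suffices to construct a $C\eta$-net of the stated size for a sufficiently small $\eta=\eta(q)$.

We use the following observation. Suppose that $\Xi\succeq ww^{\mathsf T}$, that $\Xi'=\Xi-ww^{\mathsf T}+w'w'^{\mathsf T}$, and that $\|(I+\Xi)^{-1/2}(w'-w)\|\le x\le1/6$. Since $\|(I+\Xi)^{-1/2}w\|\le1$, we have
$$
\|(I+\Xi)^{-1/2}(\Xi'-\Xi)(I+\Xi)^{-1/2}\|\le3x,
$$
and hence $\Delta(\Xi,\Xi')\le6x$.

After one of at most $q!$ permutations of the coordinates, Cholesky factorization with the largest diagonal entry as pivot gives
$$
\Xi=d_1l_1l_1^{\mathsf T}+d_2l_2l_2^{\mathsf T},\qquad t\ge d_1\ge d_2\ge0 .
$$
Here $l_1=(1,*,\dots,*)^{\mathsf T}$ and $l_2=(0,1,*,\dots,*)^{\mathsf T}$ have entries in $[-1,1]$. We round in three stages, keeping the same symbols for the rounded quantities.

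(i) Round each $d_k$ up to the nearest number $\eta(1+\eta)^j$ with integer $j\ge0$. The new matrix lies between $\Xi$ and $(1+\eta)\Xi+2q\eta I$. There are at most $C\log^2t$ outcomes, and now $\eta\le d_2\le d_1\le2t$.

(ii) Round the $q-2$ free entries of $l_2$ towards zero, to multiples of $\eta d_2^{-1/2}$. This moves $d_2^{1/2}l_2$ by at most $\eta q^{1/2}$. There are at most $Cd_2^{(q-2)/2}$ outcomes.

(iii) Write $l_1=l+\alpha l_2$, where $|\alpha|\le1$ and $l=(1,0,*,\dots,*)^{\mathsf T}$ has entries in $[-2,2]$. Round the free entries of $l$ to multiples of $\eta d_1^{-1/2}$, and round $\alpha$ to a multiple of $\eta(d_2/d_1)^{1/2}$. Then $d_1^{1/2}l_1$ moves by a vector of norm at most $\eta q^{1/2}$, plus a multiple of $d_2^{1/2}l_2$ whose coefficient is at most $\eta$ in absolute value. Note that $\|(I+\Xi)^{-1/2}d_2^{1/2}l_2\|\le1$. There are at most $Cd_1^{(q-2)/2}(d_1/d_2)^{1/2}$ outcomes.

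Each stage moves $\Xi$ by at most $12q\eta$ in the metric $\Delta$, by the observation above in stages (ii) and (iii). For given $d_1$ and $d_2$, the number of outcomes is at most
$$
Cd_1^{(q-1)/2}d_2^{(q-3)/2}.
$$
This is at most $Ct^{1/2}$ when $q=2$, and at most $Ct^{q-2}$ when $q\ge3$. For a matrix of rank at most one, stage (i) gives $d_2=\eta$, and the count is at most $Ct^{(q-1)/2}$. ∎

## Appendix C. Proof of Lemma 5.1

Fix $\beta$ and $\Sigma$. The response of group $Y$ can be written as $y=Z_Y(\beta+u)+e$. Let $f_Y=f(Z_Y,Z_Y,y)$, and let $e_1$ be the first component of the noise $e$. In direction $b=(5qR)^{-1}(1,0,\dots,0)^{\mathsf T}$, the score of this group is
$$
s_Y=\{V_Y^{-1}(y-Z_Y\beta)\}_1=E(e_1\mid y).
$$
It satisfies $\operatorname{var}(s_Y)=g_Y$ and $E(e_1s_Y\mid u)=g_Y$.

Define
$$
m_Y(\beta)=E\{e_1f(Z_Y,Z_Y,Z_Y\beta+e)\}\in\mathbb R^K,
$$
so that $E(e_1f_Y\mid u)=m_Y(\beta+u)$. Let $P_\beta$ be the orthogonal projection of $\mathbb R^J$ onto the space of vectors $(\theta^{\mathsf T}m_Y(\beta))_Y$, $\theta\in\mathbb R^K$. It has rank at most $K$, is measurable in $\beta$, and does not involve $\Sigma$.

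Since $e_1$ is standard normal and independent of $u$, every square-integrable $\xi$ satisfies
$$
E\{E(e_1\xi\mid u)^2\}\le\operatorname{var}(\xi).\tag{10}
$$
Given $\theta$, put $\tilde g_Y=\theta^{\mathsf T}m_Y(\beta+u)$, using one auxiliary vector $u\sim\mathcal N(0,\Sigma)$ for all $Y$. Each component has the correct marginal law, and $P_{\beta+u}\tilde g=\tilde g$. We first prove (7) and (8) with $E(P_{\beta+u})$ in place of $P$.

For (7), take one independent group for each $Y$. By (1), there is a $\theta$ with
$$
\operatorname{var}(\theta^{\mathsf T}T)=1,\qquad\sum_Y\operatorname{cov}(\theta^{\mathsf T}f_Y,s_Y)\ge\{(1-\varepsilon)\|g\|_1\}^{1/2}.
$$
We have $\operatorname{cov}(\theta^{\mathsf T}f_Y,s_Y)=E(e_1\theta^{\mathsf T}f_Y)=E(\tilde g_Y)$, and (10) gives $E\|\tilde g\|^2\le1$. The groups with $\chi_Y=1$ therefore contribute
$$
E\{(P_{\beta+u}\chi)^{\mathsf T}\tilde g\}\le\{\chi^{\mathsf T}E(P_{\beta+u})\chi\}^{1/2}
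$$
to the sum. By the Cauchy–Schwarz inequality, the other groups contribute at most $\{g^{\mathsf T}(\mathbf 1-\chi)\}^{1/2}$. Adding and squaring gives (7).

For (8), Lemma 3.2 supplies a $\theta$ with $\operatorname{var}(s_Y-\theta^{\mathsf T}f_Y)\le2\varepsilon g_Y$ for all $Y$. By (10),
$$
E(g_Y-\tilde g_Y)^2\le2\varepsilon g_Y\le2\varepsilon .
$$
Take expectations in the identity
$$
g^{\mathsf T}(I-P_{\beta+u})\psi=(g-\tilde g)^{\mathsf T}\psi-(g-\tilde g)^{\mathsf T}P_{\beta+u}\psi .
$$
Bounding the first term componentwise and the second by the Cauchy–Schwarz inequality gives (8).

Finally, we remove the dependence on $\Sigma$ by averaging over $\beta$, as in the Hunt–Stein argument. Let $P$ be a subsequential limit of the averages of $P_\beta$ over the cubes $[-j,j]^q$. Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le K$. Shifting the cube by $u$ changes the average by at most $\min(2,C\|u\|/j)$ in norm. Hence, for every $\Sigma$, the averages of $E(P_{\beta+u})$ converge to the same $P$ along that subsequence.

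For fixed $\Sigma$, the positive semidefinite matrices satisfying (7) and (8) form a closed convex set. This set contains $E(P_{\beta+u})$ for every $\beta$, so it contains $P$. ∎

## Appendix D. Proof of Lemma 5.2

The argument adapts the projection-slice identity of tomography (Natterer, 1986). For $\xi\in\mathbb R^{r\times a}$, let $v_\xi\in\mathbb C^J$ have components $\exp\{\mathrm i\operatorname{tr}(\xi^{\mathsf T}Y)\}$, and put $\rho(\xi)=\|P^{1/2}v_\xi\|^2$. Then $0\le\rho\le J$. Since the $Y$ are distinct integer matrices, $\rho$ has period $2\pi$ in each entry, and its mean over a period cube is $\operatorname{tr}P\le K$.

For fixed $A$, the Fourier transform of $H\mapsto\psi_{A,H}$ at $-\Theta$ is $\hat\psi(\Theta)v_{\Theta A^{\mathsf T}}$. Extend the integral over $H$ to all of $\mathbb R^{r\times r}$ and apply Plancherel's theorem. This gives
$$
\iint\psi_{A,H}^{\mathsf T}P\psi_{A,H}\le\int|\hat\psi(\Theta)|^2\int_{\mathcal A}\rho(\Theta A^{\mathsf T})\,dA\,d\Theta .
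$$
The inner integral is at most $J$. For invertible $\Theta$, the map $A\mapsto\Theta A^{\mathsf T}$ has Jacobian $|\det\Theta|^a$, and the image of $\mathcal A$ is covered by $C(1+\|\Theta\|)^{ra}$ period cubes. The inner integral is therefore also at most $K\omega(\Theta)$. ∎
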